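\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\L{\mathbb{L}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathcal{V}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Gn}{\mathcal{G}}
\newcommand{\Nmin}{N_{\min}}
\newcommand{\Nmax}{N_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{When Can the Oracle Resolution Level Be Beaten\\ in Wavelet Density Estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

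\begin{document}
\maketitle

\begin{abstract}
We ask whether a density estimator can have a smaller mean integrated squared
error than the oracle that knows the density, sees the sample, and picks the best
resolution level of a wavelet projection estimator. We consider bounded, compactly
supported orthonormal scaling functions on the line. For each of them except the
Haar function, we construct an estimator that strictly beats this oracle at every
square-integrable density $f$, once the sample size $n$ exceeds a bound depending
on $f$. If the oracle is confined to levels $N\ge\Nmin$, we obtain an oracle
inequality with leading constant one and a negative remainder, valid for all $f$
such that $2^{\Nmin}/\|f\|_2^2$ exceeds a constant, and with a bound on $n$ that
depends only on the scaling function. For the Haar function there is a phase
transition. Over densities bounded by $U$, as $n$ and $2^{\Nmin}/U$ tend to
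infinity, the oracle can be beaten uniformly if the lower limit of
$2^{\Nmin}/(U\ln n)$ exceeds $2/(1-\ln2)$, and no estimator matches it if the upper
limit is smaller than this number. The estimators combine a shrinkage version of
Penalized Comparison to Overfitting with a correction that uses the discarded levels
as control variates.
\end{abstract}

\section{Introduction}

A data-driven choice of a smoothing parameter is usually judged against an oracle,
which is allowed to look at the unknown function. For the wavelet projection
estimators $\widehat f_N$ of a density $f$, the parameter is the resolution level
$N$. The most demanding oracle knows $f$, sees the sample, and takes the level that
minimizes $\|\widehat f_N-f\|_2^2$. No selection rule does better on any sample, and
an oracle inequality bounds how much worse a given procedure does.

Three lines of work have reduced this loss. The first is selection, by
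cross-validation, penalization or pairwise comparison
\cite{stone,bbm,gl,lerasle}. In quadratic loss it can reach a leading constant that
tends to one. The second is aggregation, which gives the constant one exactly, with a
positive remainder \cite{rt,cl,bellec}. The third is blockwise Stein shrinkage
\cite{dj,cai,ct}, developed for densities by Rigollet \cite{rigollet} and Efromovich
\cite{efromovich}. It competes with a larger family of linear estimators, again up to
positive error terms. Cui and Yang \cite{cuiyang} describe when the averaging oracle
improves substantially on the selection oracle in nested regression models.

Penalized Comparison to Overfitting (PCO), due to Lacour, Massart and Rivoirard
\cite{lmr}, belongs to the first line. Hoang, Nguyen and Nguyen \cite{hnn} recently
used it to select the resolution level. For bounded densities they prove oracle
inequalities with a multiplicative constant and a remainder of order $\ln n/n$. Their
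simulations take the oracle described above as the benchmark, and PCO essentially
ties with it in three examples out of four.

All these results treat the oracle as something to be approached. They leave open
whether ignorance of the best level has to cost anything. The closest result we know
is that of Chen, Klusowski and Tan \cite{ckt}: in Gaussian regression with nested
models whose dimensions are separated, stacking has a strictly smaller risk than the
model chosen by AIC or BIC. That comparison is with one selection rule at a time.
Beating the oracle requires a single estimator to beat all rules, including those
that use $f$.

We show that this is possible, and that the answer depends on the wavelet. Let
$\varphi$ be a bounded, compactly supported orthonormal scaling function other than
the Haar function. We construct an estimator $f^\star$, depending only on $\varphi$
and on the sample, such that for every density $f\in\L^2(\R)$ and all $n\ge n_0(f)$,
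\begin{equation}\label{eq:intro}
\E\|f^\star-f\|_2^2<\E\Bigl[\inf_{N\in\Z}\|\widehat f_N-f\|_2^2\Bigr]
\end{equation}
(Theorem~\ref{thm:all}). This rests on a uniform statement
(Theorem~\ref{thm:nonhaar}): the oracle over the levels $N\ge\Nmin$ is beaten for all
$n\ge n_0$ and all densities with $D_0\|f\|_2^2\le2^{\Nmin}$, where $n_0$ and $D_0$
depend only on $\varphi$. For the Haar function, that is, for dyadic histograms, both
statements are false. Over densities bounded by $U$, with $2^{\Nmin}/U\to\infty$, the
minimax excess risk over the oracle changes sign at
\[
2^{\Nmin}\sim\frac{2}{1-\ln2}\,U\ln n
\]
(Theorem~\ref{thm:haar}). Above this threshold an explicit shrinkage version of PCO
beats the oracle. It does so for every $\varphi$ if the threshold is multiplied by a
constant depending on $\varphi$ (Theorem~\ref{thm:shrink}).

The proofs weigh a small loss against a small gain. Let $d$ be the effective dimension
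of the first level at which the signal has died out. An estimator sometimes mistakes
the noise at that level for signal, but this loss can be made exponentially small in
$d$. Stein shrinkage \cite{js} of the previous level yields a relative gain of order
at least $1/n$, because the signal-to-noise ratio of a level is at most of order $n$.
The two balance when $d$ is of order $\ln n$, and for histograms no estimator does
essentially better. When the translates of $\varphi$ overlap there is a second gain.
The noise in the discarded levels is then necessarily correlated with the error in the
retained ones, and exploiting this correlation gains a power of $1/d$. This exceeds
the loss as soon as $d$ is larger than a constant.

Several ingredients are borrowed. The weights are those of the penalized blockwise
Stein rule of Cavalier and Tsybakov \cite{ct}, with an estimated variance.
Exponentially small risk at empty blocks, and the role of blocks of size $\ln n$,
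appear in \cite{cai,ct,efromovich}. For Stein shrinkage without Gaussian noise, see
\cite{muandet,fgrs}. Using statistics of known mean as control variates is classical;
see \cite{haberman}. Our lower bound combines the van Trees inequality
\cite{gilllevit}, used at second order in the spirit of \cite{bickel}, with a
constrained risk argument of the type introduced by Brown and Low \cite{brownlow}.

\medskip
Section~\ref{sec:construction} presents the projection estimators, the properties of
$\varphi$ that we need, and the oracle. Section~\ref{sec:method} defines the
estimators, Section~\ref{sec:results} states the theorems, and
Section~\ref{sec:proofs} proves them.

\bigskip
\noindent\textbf{Notation.} From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$
refer to $\L^2(\R)$, or to the Hilbert space at hand. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and
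$\|W\|_{(q)}=(\E|W|^q)^{1/q}$ for a real random variable $W$. The positive constants
$c,C$ may change from line to line. They never depend on $n$, $f$ or the levels. We
put
\[
I(y):=\frac{y-1-\ln y}{2},\qquad
\kappa_*:=\frac1{I(2)}=\frac{2}{1-\ln 2}\approx6.52 .
\]

\section{The collection of wavelet projection estimators}\label{sec:construction}

\subsection{Projection kernel and estimators}

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f\in\L^2(\R)$. Let $\varphi$
be the real scaling function of an orthonormal multiresolution analysis
$(\V_j)_{j\in\Z}$, and let $P_j$ be the orthogonal projection onto $\V_j$. With
$\varphi_{j,k}=2^{j/2}\varphi(2^j\cdot-k)$, set
\[
K_j(x,y):=\sum_{k\in\Z}\varphi_{j,k}(x)\varphi_{j,k}(y),\qquad
\widehat f_j:=\frac1n\sum_{u=1}^nK_j(X_u,\cdot),\qquad f_j:=\E\widehat f_j=P_jf .
\]
Negative levels are allowed. Passing from $j$ to $j+1$ adds the detail
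\[
Y_j:=\widehat f_{j+1}-\widehat f_j=\frac1n\sum_{u=1}^nZ_{j,u},\qquad
Z_{j,u}:=K_{j+1}(X_u,\cdot)-K_j(X_u,\cdot).
\]
It splits into the signal $\mu_j:=f_{j+1}-f_j$ and the noise $S_j:=Y_j-\mu_j$. We write
\[
B_j:=\|\mu_j\|^2,\qquad v_j:=\E\|S_j\|^2,\qquad
\widehat v_j:=\frac1{n(n-1)}\sum_{u=1}^n\|Z_{j,u}-Y_j\|^2 ,
\]
so that $\E\widehat v_j=v_j$. The vector $Z_{j,u}$ lies almost surely in
$\V_{j+1}\ominus\V_j$. Hence, for $i\le N$,
\begin{equation}\label{eq:ise}
\|\widehat f_N-f\|^2=\|\widehat f_i-f_i\|^2+\sum_{i\le j<N}\|S_j\|^2+\sum_{j\ge N}B_j .
\end{equation}

\subsection{Technical conditions}

Throughout the paper we assume the first two conditions of \cite{hnn}, and nothing
else about $\varphi$.
\begin{itemize}
\item[\textbf{(A1)}] $\varphi$ has compact support.
\item[\textbf{(A2)}] $\varphi$ is bounded.
\end{itemize}
They give $\|K_j(x,\cdot)\|^2=K_j(x,x)\le C2^j$. We use the following standard facts
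\cite[Chapters 5 and 6]{daubechies}. After a change of sign and an integer
translation, neither of which affects $K_j$, one has almost everywhere
\begin{equation}\label{eq:refine}
\sum_k\varphi(\cdot-k)=1,\qquad
\varphi=\sum_{l=0}^{\nu}h_l\,\varphi_{1,l},\qquad
\varphi=0\ \text{outside }[0,\nu],
\end{equation}
where $\nu\ge1$, $h_0h_\nu\ne0$, and the polynomial $H(z):=\sum_lh_lz^l$ vanishes at
$-1$. We say that $\varphi$ is the \emph{Haar function} if, so normalized, it equals
$\one_{[0,1)}$ almost everywhere. The Cauchy--Schwarz inequality and
\eqref{eq:refine} give
\begin{equation}\label{eq:diag}
\sum_k\varphi(x-k)^2\ge1/\nu\qquad\text{for almost every }x .
\end{equation}

\begin{lem}\label{lem:phi}
The following hold.
\begin{itemize}
\item[(a)] The constant
$\gamma:=\operatorname{ess\,inf}_x\{K_1(x,x)-K_0(x,x)\}$ is positive. It equals $1$ for
the Haar function.
\item[(b)] There is $\alpha>0$ such that every product $g$ of two of the functions
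$\varphi_{j,k}$ satisfies $\|g-P_ig\|\le C_g2^{-\alpha i}$ for all $i\ge0$.
\item[(c)] There is an integer $L\ge1$ such that, for all $g\in\V_0$,
\[
\Bigl\|\Bigl(g-\int g\varphi^2\Bigr)\varphi\Bigr\|\le C\,\|(P_L-P_0)(g\varphi)\| .
\]
\item[(d)] Unless $\varphi$ is the Haar function, there is an integer $m_0\ge1$ with
$\|\varphi\,\varphi(\cdot-m_0)\|>0$.
\end{itemize}
\end{lem}

\begin{proof}
Identify a coefficient sequence with its Laurent series. If $g\in\V_j$ has
coefficients $p(z)$, its coefficients in $\V_{j+1}$ are $H(z)p(z^2)$. If $g$ has
compact support, then $p$ has finitely many terms.

(a) The extreme exponents of a nonzero Laurent polynomial $H(z)p(z^2)$ differ by at
least $\nu$. So the span $F$ of $\nu$ consecutive functions $\varphi_{1,l}$ meets
$\V_0$ only at $0$. There are two such spaces up to integer translation, both of
finite dimension. Thus $\|g-P_0g\|^2\ge c\|g\|^2$ on all of them. For almost every $x$
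the function $K_1(x,\cdot)$ belongs to such a space, and its projection is
$K_0(x,\cdot)$. By \eqref{eq:diag}, $K_1(x,x)-K_0(x,x)\ge cK_1(x,x)\ge2c/\nu$. For the
Haar function $K_j(x,x)=2^j$.

(b) We recall the classical argument for positive regularity (see \cite{villemoes}).
Write $H(z)=(1+z)b(z)$, $H_j(z)=\prod_{0\le i<j}H(z^{2^i})$ and
$b_j(z)=\prod_{0\le i<j}b(z^{2^i})$. Then $(1-z)H_j=(1-z^{2^j})b_j$, and the
coefficients of this polynomial have Euclidean norm
$\omega_j:=\|\varphi-\varphi(\cdot-2^{-j})\|$, which tends to $0$. Since
$\deg b_j<\nu2^j$, multiplication by $\sum_{0\le r<\nu}z^{r2^j}$ shows that
$|b_j|\le\nu\omega_j$. The operator $Tp(z)=b(z)p(z^2)$ on $\ell^2(\Z)$ satisfies
$T^jp(z)=b_j(z)p(z^{2^j})$, so $\|T^j\|\le\sqrt\nu\,|b_j|\to0$. By submultiplicativity
$\|T^j\|\le C2^{-\alpha j}$ for some $\alpha>0$, and then
$\omega_j\le2|T^j1|\le C2^{-\alpha j}$. Binary expansion of $y$ gives
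$\|\varphi(\cdot+y)-\varphi\|\le C|y|^\alpha$. By (A2) a bound of the same form holds
for $g$. Finally $\int K_i(x,y)\,dy=1$ and
$|K_i(x,y)|\le C2^i\one_{\{|x-y|\le\nu2^{-i}\}}$ almost everywhere, so Minkowski's
inequality gives the claim.

(c) The functions $(g-\int g\varphi^2)\varphi$, $g\in\V_0$, form a finite-dimensional
space $F$ orthogonal to $\varphi$. An element of $F\cap\V_0$ is a finite combination of
translates of $\varphi$, and it vanishes outside the smallest interval that supports
$\varphi$. Inspecting the leftmost and the rightmost translate shows that it is a
multiple of $\varphi$, hence zero. So the map $e\mapsto e-P_0e$ is injective on $F$.
Since $P_L$ converges to the identity on $F$, the map $P_L-P_0$ is injective on $F$ for
large $L$. It remains to note that $(P_L-P_0)\varphi=0$.

(d) Suppose that the integer translates of $\varphi$ have disjoint supports, up to null
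sets. By the first identity in \eqref{eq:refine}, $\varphi$ is an indicator function.
By the second, each $\sqrt2h_l$ is $0$ or $1$. As $\sum h_l^2=1$, we get
$\varphi(x)=\varphi(2x)+\varphi(2x-\nu)$. The Fourier transform shows that this equation
has only one integrable solution with integral $1$, namely
$\nu^{-1}\one_{[0,\nu)}$. Since $\|\varphi\|=1$, we have $\nu=1$.
\end{proof}

The numbers $\gamma$, $\alpha$ and $L$ are fixed from now on.

\subsection{The oracle risk}

For $\Nmin\in\Z$ let
\[
\Or_n(f,\Nmin):=\E\Bigl[\inf_{N\ge\Nmin}\|\widehat f_N-f\|^2\Bigr].
\]
The infimum is inside the expectation. Therefore $\Or_n(f,\Nmin)$ is at most
$\inf_{N\ge\Nmin}\E\|\widehat f_N-f\|^2$, and at most the risk of
$\widehat f_{\widehat N}$ for every random level $\widehat N\ge\Nmin$.

\section{Shrinkage of the resolution levels by the PCO method}\label{sec:method}

Fix $\Nmin\in\Z$ and $\lambda\in(0,1)$. Put $j_0:=\Nmin-1$, and take as overfitting level
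$\Nmax:=\Nmin+\lceil\log_2n\rceil$. Replacing the variance bound in the criterion of
\cite{hnn} by an unbiased estimate gives, up to a term free of $N$,
\[
\Crit(N)=\|\widehat f_{\Nmax}-\widehat f_N\|^2+(1+\lambda)\sum_{j_0\le j<N}\widehat v_j .
\]
Its minimizer is a selection rule, so it cannot beat the oracle. Instead, we weight each
detail by the decrease of the criterion that it produces:
\begin{equation}\label{eq:ftilde}
\widetilde f:=\widehat f_{j_0}+\sum_{j=j_0}^{\Nmax-1}w_jY_j,\qquad
w_j:=\frac{\bigl(\Crit(j)-\Crit(j+1)\bigr)_+}{\|Y_j\|^2}
=\Bigl(1-\frac{(1+\lambda)\widehat v_j}{\|Y_j\|^2}\Bigr)_+ ,
\end{equation}
with $w_j=0$ if $Y_j=0$. The endpoints $\lambda=0$ and $\lambda=1$ are the minimal and the
optimal penalty of \cite{lmr}. Here $\lambda>0$ makes it exponentially unlikely that an
empty level is retained, and $\lambda<1$ keeps the factor $1+\lambda$ in the range where
Stein shrinkage reduces the risk.

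\medskip
The second estimator makes use of the levels that carry no signal. Define the operators
\[
\widehat\Gamma_j\,g:=\frac1{2^jn}\sum_{u=1}^n
\bigl\langle g,K_{j+L}(X_u,\cdot)-K_j(X_u,\cdot)\bigr\rangle\,K_j(X_u,\cdot),
\qquad \Gamma_j:=\E\widehat\Gamma_j .
\]
If $f\in\V_j$, then $\widehat f_{j+L}-\widehat f_j$ is pure noise, and its
cross-covariance with the error $\widehat f_j-f$ is $2^j\Gamma_j/n$. This suggests
subtracting a small multiple of
\[
\Delta_j:=\|\widehat\Gamma_j\|_{\HS}^2\;\widehat\Gamma_j\bigl(\widehat f_{j+L}-\widehat f_j\bigr)\in\V_j .
\]
The factor $\|\widehat\Gamma_j\|^2_{\HS}$ damps the correction when $\Gamma_j$ is too
small to be estimated. We apply the correction at the level where the visible signal
ends,
\[
\widehat J:=\min\bigl\{N\ge\Nmin:\ \|Y_j\|^2\le9\widehat v_j\ \text{ for all } N\le j<\Nmax+L\bigr\}.
\]
Given $\vartheta>0$, and with $\lambda=1/2$ in \eqref{eq:ftilde}, set
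\begin{equation}\label{eq:fsharp}
f^\sharp:=\widetilde f-\vartheta\Delta,\qquad
\Delta:=\Delta_{\widehat J}\,\one_{\{\widehat J\le\Nmax\}} .
\end{equation}

\medskip
The third estimator dispenses with the choice of $\Nmin$. Given $D_0>0$, put
$N_n:=\lfloor\frac14\log_2n\rfloor$ and
\begin{align*}
\widehat N_0&:=\min\bigl\{N\ge-N_n:\ 2^N\ge D_0(\|\widehat f_{N_n}\|-n^{-1/4})_+^2\bigr\},\\
\widehat N_1&:=\min\bigl\{N\ge-N_n:\ \|\widehat f_{N_n}-\widehat f_N\|\le n^{-1/4}\bigr\}.
\end{align*}
The level $\widehat N_1$ is a preliminary test in the manner of Hodges. It detects
densities that lie exactly in a coarse space. Define
\begin{equation}\label{eq:fstar}
f^\star:=\begin{cases}
\widehat f_{\widehat N_1}-\vartheta\Delta_{\widehat N_1}&\text{if }\widehat N_1\le\widehat N_0,\\[2pt]
f^\sharp\text{ computed with }\Nmin=\widehat N_0&\text{otherwise.}
\end{cases}
\end{equation}

\section{Main results}\label{sec:results}

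The gain over the oracle is measured as follows. Let $\tau:=(1+\lambda)/2$ and
\[
J:=\min\{N\ge\Nmin:\ B_j\le\tau v_j\text{ for all }j\ge N\},\qquad
\Gn_n(f):=\sum_{j=j_0}^{J-1}\frac{v_j^2}{v_j+B_j}.
\]
Under the assumptions of Theorem~\ref{thm:shrink} or~\ref{thm:nonhaar}, one has
$J\le\Nmax$ and $\Gn_n(f)\ge c\,2^J/n^2>0$; see Lemma~\ref{lem:levels}. The first theorem
concerns shrinkage alone.

\begin{thm}\label{thm:shrink}
Assume \emph{(A1)--(A2)}. Let $\lambda\in(0,1)$ and $\kappa>1/I(1+\lambda)$. There are
$c>0$ and $n_0$, depending only on $\varphi,\lambda,\kappa$, such that for all
$n\ge n_0$, all $\Nmin\in\Z$ and all densities with
$\kappa\|f\|_\infty\ln n\le\gamma2^{\Nmin}$,
\[
\E\|\widetilde f-f\|^2\le\Or_n(f,\Nmin)-c\,\Gn_n(f).
\]
\end{thm}

Every $\kappa>\kappa_*$ is allowed if $\lambda$ is close enough to $1$. For the Haar
function, where $\gamma=1$, no estimator can lower this threshold. To state this, define
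the minimax regret
\[
\Reg_n(\Nmin,U):=\inf_{\check f}\ \sup_{\|f\|_\infty\le U}
\bigl\{\E\|\check f-f\|^2-\Or_n(f,\Nmin)\bigr\},
\]
where $\check f$ ranges over all estimators and $f$ over densities.

\begin{thm}[Phase transition for the Haar function]\label{thm:haar}
Let $\varphi$ be the Haar function. Let $n\to\infty$, and let $\Nmin$ and $U$ depend on
$n$ in such a way that $D:=2^{\Nmin}/U\to\infty$.
\begin{itemize}
\item[(a)] If $\limsup D/\ln n<\kappa_*$, then the regret is eventually positive, and
\[
\Reg_n(\Nmin,U)=\frac{2^{\Nmin}}{n}\,e^{-(1+o(1))D/\kappa_*}.
\]
\item[(b)] If $\liminf D/\ln n>\kappa_*$ and $D\le n$, then there are $c,C>0$ such that,
for large $n$,
\[
-C\,\frac{2^{\Nmin}}{n}\,\frac Dn\le\Reg_n(\Nmin,U)\le-c\,\frac{2^{\Nmin}}{n}\,\frac Dn .
\]
\end{itemize}
Both statements remain true with $\inf_{N\ge\Nmin}\E\|\widehat f_N-f\|^2$ in place of
$\Or_n(f,\Nmin)$.
\end{thm}

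For every other scaling function the logarithm can be removed, and the density need not
be bounded.

\begin{thm}[Oracle inequality with a negative remainder]\label{thm:nonhaar}
Assume \emph{(A1)--(A2)} and that $\varphi$ is not the Haar function. There are positive
constants $\vartheta,D_0,c,n_0$, depending only on $\varphi$, such that for all
$n\ge n_0$, all $\Nmin\in\Z$ and all densities with $D_0\|f\|^2\le2^{\Nmin}$,
\[
\E\|f^\sharp-f\|^2\le\Or_n(f,\Nmin)-c\,\Gn_n(f).
\]
\end{thm}

On this class, $f^\sharp$ has a strictly smaller risk than every rule that selects a level
$N\ge\Nmin$. This includes PCO with any penalty, even one tuned with knowledge of $f$.
Since $\|f\|^2\le\|f\|_\infty$, the class contains all densities bounded by
$2^{\Nmin}/D_0$. Theorem~\ref{thm:haar}(a) thus shows that the Haar function must be
excluded, whatever the estimator. For a fixed density, the restriction on the levels can
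be dropped as well.

\begin{thm}[All densities and all levels]\label{thm:all}
Assume \emph{(A1)--(A2)} and that $\varphi$ is not the Haar function. For suitable
$\vartheta$ and $D_0$ depending only on $\varphi$, the estimator $f^\star$
satisfies~\eqref{eq:intro} for every density $f\in\L^2(\R)$ and all
$n\ge n_0(f,\varphi)$.
\end{thm}

For the Haar function no estimator has this property, because the oracle has zero risk
at $f=\one_{[0,1)}$.

\begin{remark}
When the details decay like a power, the gain is a fixed fraction of the risk. In
Theorem~\ref{thm:nonhaar}, fix $\Nmin$ and $f$, and suppose that $2^{2rj}B_j$ stays
between two positive constants as $j\to\infty$, for some $r>0$. Then $J\to\infty$, and
both $B_{J-1}$ and $\sum_{j\ge J}B_j$ are $O(B_J)=O(2^J/n)$. Hence $\Gn_n(f)$ is at least
of order $2^J/n$, while $\Or_n(f,\Nmin)\le\E\|\widehat f_J-f\|^2=O(2^J/n)$. It follows
that $\limsup_n\E\|f^\sharp-f\|^2/\Or_n(f,\Nmin)<1$.
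\end{remark}

\begin{remark}
We have not computed $\vartheta$, $D_0$ or $n_0$, and we make no claim about moderate
sample sizes. Theorem~\ref{thm:all} is not uniform in $f$. We do not know whether
Theorem~\ref{thm:nonhaar} extends to the levels with $2^N<D_0\|f\|^2$.
\end{remark}

\section{Proofs}\label{sec:proofs}

We first state a result on a single level and the bound for $\widetilde f$ that follows
from it, and we prove two lemmas on the correction $\Delta_j$. The proofs of the two
propositions and of the theorems come afterwards.

Let $Z_1,\dots,Z_n$ be i.i.d.\ in a separable Hilbert space, with mean $\mu$ and average
$Y$. Put $S=Y-\mu$ and $v=\E\|S\|^2$, and define $\widehat v$ and $w$ as $\widehat v_j$ and
$w_j$ were defined. Suppose that $v>0$ and that, for some $M,d\ge1$,
\begin{equation}\label{eq:block}
\|Z_1\|^2\le Mnv\quad\text{a.s.},\qquad
\sup_{\|e\|=1}\E\langle S,e\rangle^2\le v/d .
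\end{equation}
Write
\[
t=\frac{\|\mu\|^2}{v},\quad\rho=1+t,\quad\delta=d^{-1/2}+n^{-1/4},\quad
\ell=\|wY-\mu\|^2,\quad\ell^*=\min(\|\mu\|^2,\|S\|^2).
\]
Thus $\ell^*$ is the loss of an oracle that keeps or discards $Y$ after seeing it.

\begin{proposition}\label{prop:block}
Assume \eqref{eq:block}. For every $q\ge1$, with $C_q$ depending only on $q$ and $M$,
\begin{equation}\label{eq:moments}
\bigl\|\,\|S\|^2/v-1\bigr\|_{(q)}\le C_q\delta,\qquad
\bigl\|\,\|Y\|^2/v-\rho\bigr\|_{(q)}\le C_q\delta\sqrt\rho .
\end{equation}
Let $0<\beta<I(1+\lambda)$. There are $c,C,d_*,n_0$, depending only on $M,\lambda,\beta$,
such that for $d\ge d_*$ and $n\ge n_0$ the following hold.
\begin{itemize}
\item[(i)] $\E\ell\le v-cv/\rho$,\quad $\E\|(1-w)Y\|^2\le Cv/\rho$,\quad and\quad
$\P(\|Y\|^2\le9\widehat v)\le C\rho^{-2}$.
\item[(ii)] If $t>\tau$, then $\E\ell\le\E\ell^*-cv/\rho$.
\item[(iii)] If $t\le\tau$, then $\E\ell\le\E\ell^*+Cv(e^{-\beta d}+n^{-3})$.
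\item[(iv)] If $t\le\tau$, then
$\P(\|Y\|^2>9\widehat v)+\P(\|S\|^2<v/2)\le C(e^{-cd}+e^{-c\sqrt n})$.
\end{itemize}
\end{proposition}

We apply this to each level, and attach the index $j$ to $t,\rho,\ell$. Define the
effective dimension and the concentration function
\[
d_j:=\frac{v_j}{\sup_{\|e\|=1}\E\langle S_j,e\rangle^2},\qquad
q_j:=\sup_x\int_x^{x+2^{-j}}f .
\]
We work under the condition
\begin{equation}\label{eq:H}
D_0\|f\|^2\le2^{\Nmin},\qquad\text{where }D_0\ge\max(1,4/\gamma).
\end{equation}
The constants $c,C$ below do not depend on $D_0$, which can therefore be enlarged at the
end of an argument.

\begin{lem}\label{lem:levels}
Assume \eqref{eq:H} and let $j\ge j_0$. Then $\gamma2^{j-1}\le nv_j\le C2^j$, and
\eqref{eq:block} holds at level $j$ with $d=d_j$ and with $M$ depending only on $\varphi$.
Moreover
\begin{equation}\label{eq:dj}
d_j\ge\frac c{q_j},\qquad q_j\le D_0^{-1/2}\,2^{(\Nmin-j)/2},\qquad
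d_j\ge\frac{\gamma2^j}{\|f\|_\infty}-1 .
\end{equation}
Finally, $t_j\le1/2$ for $j\ge\Nmax$, so that $J\le\Nmax$, and $\Gn_n(f)\ge c\,2^J/n^2$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:phi}(a) and scaling, $\gamma2^j\le\|Z_{j,1}\|^2\le C2^j$ almost surely.
Also $nv_j=\E\|Z_{j,1}\|^2-B_j$ and $B_j\le\|f\|^2\le\gamma2^{\Nmin-2}$. This gives the
bounds on $v_j$, the value of $M$, and $t_j\le1/2<\tau$ for $j\ge\Nmax$. It also gives
$t_j\le n$, whence $\Gn_n(f)\ge v_{J-1}/(1+n)\ge c2^J/n^2$.

Next, $n\sup_{\|e\|=1}\E\langle S_j,e\rangle^2$ is at most the supremum of $\int g^2f$ over
$g=\sum_kg_k\varphi_{j+1,k}$ with $\|g\|\le1$. This is at most $\|f\|_\infty$. It is also
at most $C2^jq_j$, since $g^2\le\nu\sum_kg_k^2\varphi_{j+1,k}^2$. Together with
$\|f\|^2\le\|f\|_\infty$ and $q_j\le2^{-j/2}\|f\|$, this proves \eqref{eq:dj}.
\end{proof}

\begin{proposition}\label{prop:master}
Let $0<\beta<I(1+\lambda)$. There are $c,C,D_0,n_0$, depending only on
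$\varphi,\lambda,\beta$, such that under \eqref{eq:H} and for $n\ge n_0$,
\[
\E\|\widetilde f-f\|^2\le\Or_n(f,\Nmin)-c\,\Gn_n(f)+C\sum_{j\ge J}v_je^{-\beta d_j}.
\]
\end{proposition}

Our concentration tool is Talagrand's inequality in the two-sided form of Klein and Rio
\cite[Theorems 1.1 and 1.2]{kleinrio}. Let $W_1,\dots,W_n$ be independent centred vectors
of a separable Hilbert space with $\|W_u\|\le b$. Let $\zeta=\|\sum_uW_u\|$ and
$\sigma^2=\sup_{\|e\|=1}\sum_u\E\langle W_u,e\rangle^2$. Then, for $x>0$,
\begin{equation}\label{eq:KR}
\P(|\zeta-\E\zeta|\ge x)\le2\exp\Bigl(-\frac{x^2}{2\sigma^2+4b\,\E\zeta+3bx}\Bigr).
\end{equation}
Since $\sigma^2\le\E\zeta^2\le nb^2$, integration gives in particular
\begin{equation}\label{eq:MZ}
\|\zeta\|_{(q)}\le C_q\,b\sqrt n .
\end{equation}

Put $\chi_j:=\|\Gamma_j\|_{\HS}$. The next lemma shows that the correction gains a multiple
of $\chi_j^42^j/n$.

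\begin{lem}\label{lem:control}
Let $j\in\Z$ and suppose that $B_i\le v_i$ for $j\le i<j+L$. With $s=2^j/n$ and
$\xi=\widehat f_j-f_j$,
\[
\E\langle\xi,\Delta_j\rangle\ge s\Bigl(\frac{\chi_j^4}2-\frac Cn\Bigr),\qquad
\E\|\Delta_j\|^2\le Cs\Bigl(\chi_j^4+\frac1n\Bigr),\qquad
\E\langle\xi,\Delta_j\rangle^2\le Cs^2 ,
\]
where $C$ depends only on $\varphi$.
\end{lem}

\begin{proof}
Write $\chi=\chi_j$, $R=\widehat f_{j+L}-\widehat f_j$ and
$e=\|\widehat\Gamma_j-\Gamma_j\|_{\HS}$. The operator $\widehat\Gamma_j$ is an average of
i.i.d.\ operators of Hilbert--Schmidt norm at most $C$. So $\chi\le C$,
$\|\widehat\Gamma_j\|_{\HS}\le C$, and $\|e\|_{(q)}\le C_qn^{-1/2}$ by \eqref{eq:MZ}. The
hypothesis gives $\|\E R\|^2\le Cs$. By \eqref{eq:MZ} again, $\|\xi\|$ and $\|R\|$ have
$q$-th moments at most $C_qs^{q/2}$. This proves the third bound.

Let $\Delta^\circ=\chi^2\Gamma_jR$. Then
$\|\Delta_j-\Delta^\circ\|\le C(\chi^2e+e^3)\|R\|$ and
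$\|\Delta^\circ\|\le C\chi^2\|R\|$, which gives the second bound. By independence,
\[
\E\langle\xi,\Gamma_jR\rangle
=\frac1n\bigl(2^j\chi^2-\langle f_j,\Gamma_j\E R\rangle\bigr)\ge s\chi^2-Csn^{-1/2},
\]
where we used $\|f_j\|^2\le C2^j$. Therefore
$\E\langle\xi,\Delta_j\rangle\ge s\chi^4-Cs(\chi^2n^{-1/2}+n^{-3/2})$, and the first bound
follows from $C\chi^2n^{-1/2}\le\chi^4/2+C^2/(2n)$.
\end{proof}

The following lemma is the only place where the Haar function is excluded. It says that a
density close to $\V_j$ cannot have a small $\chi_j$ unless it is very flat.

\begin{lem}\label{lem:overlap}
If $\varphi$ is not the Haar function, then for every density $f\in\L^2(\R)$ and all
integers $j\in\Z$ and $i\ge0$,
\[
c\,q_j^2\le\chi_j+2^{-j/2}\bigl(\|f_{j+i}-f_j\|+2^{-\alpha i}\|f\|\bigr),
\]
where $c>0$ depends only on $\varphi$.
\end{lem}

\begin{proof}
Replacing $f$ by $2^{-j}f(2^{-j}\cdot)$, we may assume $j=0$. Let
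$r=\|f_i-f_0\|+2^{-\alpha i}\|f\|$. Up to integer translation there are finitely many
nonzero functions $g$ of the form $\varphi_{0,k}^2$ or $\varphi_{0,k}\varphi_{L,l}$. For
all of them, Lemma~\ref{lem:phi}(b) gives
\[
|\langle f-f_0,g\rangle|\le\|f_i-f_0\|\,\|g\|+\|f\|\,\|g-P_ig\|\le Cr .
\]
Put $a_k=\int f\varphi_{0,k}^2$. We deduce that $|a_k-\int f_0\varphi_{0,k}^2|\le Cr$ and
$\|P_L((f-f_0)\varphi_{0,k})\|\le Cr$. On the other hand,
$(P_L-P_0)(f\varphi_{0,k})=\Gamma_0^*\varphi_{0,k}$ has norm at most $\chi_0$.
Lemma~\ref{lem:phi}(c), translated by $k$ and applied to $f_0$, now yields
\[
\|(f_0-a_k)\varphi_{0,k}\|\le C(\chi_0+r),\qquad k\in\Z .
\]
Multiply the function on the left by $\varphi_{0,k+m_0}$, multiply the corresponding
function for $k+m_0$ by $\varphi_{0,k}$, and subtract. By (A2) and Lemma~\ref{lem:phi}(d),
\begin{equation}\label{eq:slow}
|a_{k+m_0}-a_k|\le C(\chi_0+r),\qquad k\in\Z .
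\end{equation}
The $a_k$ are nonnegative and $\sum_ka_k\le C_1:=\sup_xK_0(x,x)$. Let $a_k=a^*$ be the
largest. By \eqref{eq:diag}, $a^*\ge cq_0$. Among the terms $a_{k+lm_0}$ with
$1\le l\le\lceil2C_1/a^*\rceil$, one is at most $a^*/2$. Summing \eqref{eq:slow} up to that
term gives $(a^*)^2\le C(\chi_0+r)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}}

Part (iii) needs two more tools. The first is Zaitsev's coupling \cite{zaitsev}, in the
form stated in \cite[(1.1)]{berthetmason}. If $W_1,\dots,W_n$ are independent centred
vectors of $\R^r$ with $|W_u|\le b$, then for each $x>0$, on a rich enough probability
space, there is a centred Gaussian vector $G$ with the covariance of $\sum_uW_u$ such that
\begin{equation}\label{eq:zaitsev}
\P\Bigl(\Bigl|\sum_uW_u-G\Bigr|>x\Bigr)\le Cr^2\exp\Bigl(-\frac{cx}{r^2b}\Bigr),
\end{equation}
with universal constants. The second compares the two tails of a Gaussian quadratic form.

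\begin{lem}\label{lem:chi}
Let $W=1+\sum_k\sigma_k(g_k^2-1)$ be a finite sum, where the $g_k$ are independent standard
normal variables, $0\le\sigma_k\le1/d$ and $\sum_k\sigma_k\le1$.
\begin{itemize}
\item[(a)] $\P(W\ge y)\le e^{-dI(y)}$ for $y>1$.
\item[(b)] Let $\eta,c_0>0$. If $d$ exceeds a bound depending only on $\eta$ and $c_0$, then
for $\eta\le x\le1$,
\[
\P(W\le1-x)\le c_0\,\P(W\ge1+x-2\eta)+e^{-d}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $\psi(z)=\ln\E e^{z(g_1^2-1)}=-z-\frac12\ln(1-2z)$ for $z<1/2$. This function is
convex, nonnegative and zero at $0$. For $0<z<1/2$ we get
$\ln\E e^{zd(W-1)}\le\sum_kd\sigma_k\psi(z)\le d\psi(z)$, and (a) is Chernoff's bound.

Let $V=\sum_k\sigma_k^2\le1/d$; we may assume $V>0$. Since $\psi(-z)\le z^2$ for $z\ge0$, we
have $\P(W\le1-x)\le e^{-x^2/(4V)}$, as in \cite{lm}. This proves (b) if $V\le\eta^2/(4d)$.
Otherwise let $b=(x-\eta)/V$, so that $b\sigma_k\le4/\eta^2$. Let $\mathbb Q$ be the law
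under which the $g_k$ are independent, centred and normal with variances $1+b\sigma_k$.
Under $\mathbb Q$, the variable $W$ has mean $1+x-\eta$ and variance at most
$2(1+4/\eta^2)^2V$. The variable $\ln(d\mathbb Q/d\P)$ has variance $b^2V/2\le1/(2V)$ and
mean
\[
\frac12\sum_k\bigl(b\sigma_k-\ln(1+b\sigma_k)\bigr)\le\frac{(x-\eta)^2}{4V}
\le\frac{x^2-\eta^2}{4V}.
\]
By Chebyshev's inequality, for large $d$, the event on which $W\ge1+x-2\eta$ and
$\ln(d\mathbb Q/d\P)\le x^2/(4V)-\eta^2/(8V)$ has $\mathbb Q$-probability at least $1/2$.
Hence $\P(W\ge1+x-2\eta)\ge\frac12e^{\eta^2d/8}e^{-x^2/(4V)}$, which proves (b).
\end{proof}

We now prove the proposition. By homogeneity take $v=1$, and put $a=1+\lambda$. Note that
$t\le Mn$.

\medskip\noindent\emph{Moments and part (iv).} The vector $S$ is a sum of independent centred
vectors of norm at most $2\sqrt{M/n}$, and $\E\|S\|\le1$. By \eqref{eq:KR},
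$\bigl\|\,\|S\|-\E\|S\|\bigr\|_{(q)}\le C_q\delta$. Taking $q=2$ shows that
$0\le1-\E\|S\|\le C\delta^2$, and the first bound in \eqref{eq:moments} follows. Bernstein's
inequality gives $\|\langle S,\mu\rangle\|_{(q)}\le C_q\delta\sqrt t$, and the second bound
follows from $\|Y\|^2=t+\|S\|^2+2\langle S,\mu\rangle$. The variable $\widehat v$ is a
$U$-statistic with mean $1$ and kernel $\|Z_1-Z_2\|^2/(2n)\in[0,2M]$. By Hoeffding's
inequality \cite{hoeffding},
\begin{equation}\label{eq:vhat}
\widehat v\le2M,\qquad\P(|\widehat v-1|>x)\le2e^{-cnx^2}.
\end{equation}
If $t\le1$ and $\|Y\|^2>9\widehat v$, then $\widehat v<25/36$ or $\|S\|>3/2$. So (iv) follows
from \eqref{eq:KR} and \eqref{eq:vhat}.

\medskip\noindent\emph{Parts (i) and (ii).} By \eqref{eq:moments} with $q=6$,
\[
\P(\|Y\|^2<\rho/2)\le C\delta^6\rho^{-3}.
\]
Since $\widehat v\le2M$, this gives the last claim of (i). Let
$u=1-w=\min(1,a\widehat v/\|Y\|^2)$ and $u_0=\min(1,a/\rho)$. When $\|Y\|^2\ge\rho/2$,
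\[
|u-u_0|\le C\rho^{-1}|\widehat v-1|+C\rho^{-2}\bigl|\|Y\|^2-\rho\bigr| .
\]
Otherwise $|u-u_0|\le1$. As $\rho\le Cn$, it follows that
\[
\|u-u_0\|_{(2)}\le C\bigl(n^{-1/2}\rho^{-1}+\delta\rho^{-3/2}\bigr)
\le C\min\bigl(\delta\rho^{-1},\rho^{-3/2}\bigr).
\]
We have $u^2\|Y\|^2\le au\widehat v\le Cu$, which gives the second claim of (i). Also
\[
\ell=\|S-uY\|^2\le\|S\|^2+u\bigl(a\widehat v-2\|S\|^2-2\langle S,\mu\rangle\bigr).
\]
The bracket has mean $a-2$, and its $\|\cdot\|_{(2)}$ norm is at most
$C(1+\delta\sqrt\rho)$. Replacing $u$ by $u_0$ and applying the Cauchy--Schwarz inequality,
we obtain
\begin{equation}\label{eq:stein}
\E\ell\le1-(1-\lambda)u_0+C\delta/\rho .
\end{equation}
Since $u_0\ge1/\rho$, the first claim of (i) holds once $\delta$ is small.

Next, $\E\ell^*\ge\min(t,1)-C\delta/\rho$. For $t\le2$ this is immediate from
\eqref{eq:moments}. For $t>2$ it follows from $(\|S\|^2-t)_+\le(\|S\|^2-1)^2/(t-1)$. If
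$t>\tau$, then $u_0=a/\rho$, and \eqref{eq:stein} gives
\[
\E\ell^*-\E\ell\ge\min(t,1)-1+\frac{1-\lambda^2-C\delta}{\rho}
=\frac{\min(t,1)^2-\lambda^2-C\delta}{\rho}.
\]
As $\tau>\lambda$, this proves (ii).

\medskip\noindent\emph{Part (iii).} When $w>0$ we have $w\|Y\|^2=\|Y\|^2-a\widehat v$.
Expanding $\ell$ therefore gives, in all cases,
\begin{equation}\label{eq:identity}
\ell-\ell^*=w\bigl(\|S\|^2-t-a\widehat v\bigr)+\bigl(t-\|S\|^2\bigr)_+ .
\end{equation}
The last term is what the oracle gains on samples with unusually small noise. We show that
the estimator makes up for it on samples where $\|Y\|$ is unusually large.

Let $\eta=(1-\lambda)/4$. Fix $0<\epsilon\le\eta/2$ so small that $a-3\epsilon>1$ and
$I(a-3\epsilon)>\beta$. Let
$\Omega=\{a|\widehat v-1|\le\epsilon,\ \|S\|^2\le a-2\epsilon\}$. On $\Omega$ the first
bracket in \eqref{eq:identity} is at most $-\epsilon$. If in addition
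$\|Y\|^2\ge a+2\epsilon$, then $w\ge\epsilon/3$. Hence
\begin{equation}\label{eq:three}
\E(\ell-\ell^*)\le\E\bigl[(1+\|S\|^2)\one_{\Omega^c}\bigr]
+\P(\|S\|^2<t)-\frac{\epsilon^2}3\,\P(\|Y\|^2\ge a+2\epsilon).
\end{equation}

Let $\Pi$ be the projection onto the span of $\mu$ and of those eigenvectors of the
covariance of $S$ whose eigenvalue exceeds $(\ln n)^{-2}$. Its rank is at most
$1+(\ln n)^2$. For $S'=S-\Pi S$, inequality \eqref{eq:KR} applies with
$\sigma^2\le(\ln n)^{-2}$. It shows that $\bigl|\|S'\|^2-\E\|S'\|^2\bigr|\le\epsilon/2$
outside an event of probability at most $Ce^{-c(\ln n)^2}$. By \eqref{eq:zaitsev} there is
a centred Gaussian vector $G$ with the covariance of $\Pi S$ such that
$\|\Pi S-G\|\le n^{-1/4}$ and $\|G\|\le\ln n$, outside an event of probability at most
$Ce^{-c(\ln n)^2}$. The variable $W=\|G\|^2+\E\|S'\|^2$ has the form required in
Lemma~\ref{lem:chi}. Thus for large $n$, with probability at least $1-n^{-6}$,
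\[
\bigl|\|S\|^2-W\bigr|\le\epsilon\qquad\text{and}\qquad
\bigl|\|Y\|^2-t-W-2\langle G,\mu\rangle\bigr|\le\epsilon .
\]
By Lemma~\ref{lem:chi}(a) and \eqref{eq:vhat},
$\P(\Omega^c)\le e^{-dI(a-3\epsilon)}+Cn^{-6}$. All moments of $\|S\|$ are bounded, so
H\"older's inequality bounds the first term of \eqref{eq:three} by
$C(e^{-\beta d}+n^{-3})$.

Let $x=1-t-\epsilon$. Since $t\le\tau=1-2\eta$, we have $\eta\le x\le1$. Also
$a+3\epsilon-t\le1+x-2\eta$. Changing $G$ into $-G$ preserves its law and leaves $W$
unchanged. Therefore
\[
\P(\|Y\|^2\ge a+2\epsilon)\ge\tfrac12\P(W\ge1+x-2\eta)-n^{-6},\qquad
\P(\|S\|^2<t)\le\P(W\le1-x)+n^{-6}.
\]
By Lemma~\ref{lem:chi}(b) with $c_0=\epsilon^2/6$, the last two terms of \eqref{eq:three}
sum to at most $e^{-d}+2n^{-6}$. Since $\beta<1$, this proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:master}}

By \eqref{eq:dj}, $d_j\ge c\sqrt{D_0}$ for all $j\ge j_0$. So Proposition~\ref{prop:block}
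applies to all these levels if $D_0$ is large. Put $\ell_j=B_j$ for $j\ge\Nmax$. Put
$\ell_j^*=\min(B_j,\|S_j\|^2)$ for $j\ge\Nmin$, and $\ell_{j_0}^*=\|S_{j_0}\|^2$, since the
oracle has to keep $Y_{j_0}$. By orthogonality and \eqref{eq:ise},
\[
\|\widetilde f-f\|^2=\|\widehat f_{j_0}-f_{j_0}\|^2+\sum_{j\ge j_0}\ell_j,\qquad
\inf_{N\ge\Nmin}\|\widehat f_N-f\|^2=\|\widehat f_{j_0}-f_{j_0}\|^2+\sum_{j\ge j_0}\ell_j^*+\Xi,
\]
where
\[
\Xi:=\inf_{N\ge\Nmin}\Bigl\{\sum_{\Nmin\le j<N}(\|S_j\|^2-B_j)_+
+\sum_{j\ge N}(B_j-\|S_j\|^2)_+\Bigr\}\ge0 .
\]
For $j\ge\Nmax$ we have $t_j\le1/2$ and $d_j\ge c\sqrt n$. Part (iv) of
Proposition~\ref{prop:block} gives
$\E(\ell_j-\ell_j^*)\le B_j\P(\|S_j\|^2<v_j/2)\le CB_je^{-c\sqrt n}$. These terms sum to at
most $C2^{\Nmin}n^{-3}$. Also $\sum_{j_0\le j<\Nmax}v_j\le C2^{\Nmin}$.

Let $\mathcal W=\{j:\Nmin\le j<J,\ t_j\le\tau\}$ and
\[
\mathcal H:=\E\,\Xi+\sum_{j_0\le j<J,\ j\notin\mathcal W}v_j/\rho_j .
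\]
Apply part (i) at level $j_0$, part (ii) at the other levels below $J$ that are not in
$\mathcal W$, and part (iii) at the remaining levels below $\Nmax$. This gives
\begin{equation}\label{eq:sum}
\E\|\widetilde f-f\|^2-\Or_n(f,\Nmin)\le-c\mathcal H
+C\sum_{j\in\mathcal W}v_je^{-\beta d_j}+C\sum_{j\ge J}v_je^{-\beta d_j}+C\frac{2^{\Nmin}}{n^3}.
\end{equation}

We claim that $\sum_{j\in\mathcal W}v_j\le C\mathcal H$. Suppose that $\mathcal W$ is not
empty and let $k=\max\mathcal W$. It suffices to show $v_k\le C\mathcal H$. Here $J>\Nmin$,
so $t_{J-1}>\tau$ and $k<J-1$. If $t_{J-1}\le2$, then $\mathcal H\ge v_{J-1}/3\ge cv_k$.
Suppose that $t_{J-1}>2$. Every level $N$ either keeps $Y_k$ or discards $Y_{J-1}$, so
\[
\Xi\ge\min\bigl\{(\|S_k\|^2-\tau v_k)_+,\ (2v_{J-1}-\|S_{J-1}\|^2)_+\bigr\}.
\]
By \eqref{eq:moments}, for large $D_0$ and $n$, the right side is at least $cv_k$ with
probability at least $1/2$. This proves the claim.

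The claim implies $\Gn_n(f)\le C\mathcal H$. It also shows that the second term on the right
of \eqref{eq:sum} is at most $Ce^{-c\sqrt{D_0}}\mathcal H$. By Lemma~\ref{lem:levels}, the
last term is at most $C\mathcal H/n$. Both are absorbed by the first term when $D_0$ and
$n_0$ are large. \qed

\subsection{Proof of Theorem~\ref{thm:shrink}}

Suppose that $\|f\|_\infty\le\gamma2^{\Nmin}/D$. If $D$ is large, then \eqref{eq:H} holds, and
$d_j\ge2^{j-\Nmin}D-1$ by \eqref{eq:dj}. Proposition~\ref{prop:master} gives, for
$\beta<I(1+\lambda)$,
\begin{equation}\label{eq:bounded}
\E\|\widetilde f-f\|^2\le\Or_n(f,\Nmin)-c\,\Gn_n(f)+C\,\frac{2^{\Nmin}}n\,e^{-\beta D}.
\end{equation}
Take $D=\kappa\ln n$ and choose $\beta$ with $\beta\kappa>1$. Since
$\Gn_n(f)\ge c2^{\Nmin}/n^2$, the last term is at most $Cn^{1-\beta\kappa}\Gn_n(f)$. It is
absorbed for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:haar}}

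Write $N=\Nmin$. We prove the upper bounds for $\Or_n$ and the lower bounds for the larger
benchmark $\inf_{N'\ge N}\E\|\widehat f_{N'}-f\|^2$. This covers both versions of the theorem.

\medskip\noindent\emph{Upper bounds.} In \eqref{eq:bounded}, $\beta$ can be taken as close to
$I(2)=1/\kappa_*$ as we wish by choosing $\lambda$ close to $1$. This gives the upper bound in
(a). For (b), use Theorem~\ref{thm:shrink} and note that, as $D\le n$,
$\Gn_n(f)\ge v_{j_0}^2/(v_{j_0}+U)\ge c2^ND/n^2$.

\medskip\noindent\emph{A submodel.} Fix a small $\epsilon>0$ and take
$m=\lceil e^{3\epsilon}D\rceil$ dyadic intervals of length $2^{-N}$. For
$\eta,h\in[-\epsilon,\epsilon]^m$ put
\[
p_k=\frac{e^{\eta_k}}{\sum_le^{\eta_l}}\in\Bigl[\frac{e^{-2\epsilon}}m,\frac{e^{2\epsilon}}m\Bigr],
\qquad\theta_k=p_kh_k .
\]
Let $f$ equal $2^Np_k(1+h_k)$ on the left half of the $k$-th interval, $2^Np_k(1-h_k)$ on its
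right half, and $0$ outside these intervals. This is a density bounded by $U$. Its scaling and
wavelet coefficients at level $N$ are $2^{N/2}p$ and $2^{N/2}\theta$, and
\[
\E\|\widehat f_N-f\|^2=2^N\Bigl(\frac{1-|p|^2}n+|\theta|^2\Bigr),\qquad
\E\|\widehat f_{N+1}-f\|^2\le2^N\Bigl(\frac{1-|p|^2}n+\frac1n\Bigr).
\]
Let $\check f$ be an estimator whose maximal regret is $2^Nr/n<\infty$. Denote its
corresponding coefficients by $2^{N/2}\check p$ and $2^{N/2}\check\theta$. By Bessel's
inequality, for all $\eta$ and $h$,
\begin{equation}\label{eq:constraint}
n\E|\check p-p|^2+n\E|\check\theta-\theta|^2\le1-|p|^2+\min(n|\theta|^2,1)+r .
\end{equation}
Let $n_k$ be the number of observations in the $k$-th interval, and $y_k$ the number in its
left half minus the number in its right half.

\medskip\noindent\emph{Little can be gained on $p$.} Fix $h$. Draw the $\eta_k$ independently
from the density $\varpi(x)=\epsilon^{-1}\cos^2(\pi x/(2\epsilon))$ on $[-\epsilon,\epsilon]$,
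whose Fisher information is $\pi^2/\epsilon^2$. Write $\E_h$ for the joint expectation and put
$\bar v=\E_h(1-|p|^2)$. The derivative in $\eta_k$ of the joint log-density is
$s_k=n_k-np_k+(\ln\varpi)'(\eta_k)$, and $\partial p_k/\partial\eta_k=p_k(1-p_k)$. Integration
by parts gives $\E_h\sum_k(\check p_k-p_k)s_k=\bar v$, while
$\E_h\sum_ks_k^2=n\bar v+m\pi^2/\epsilon^2$. By the Cauchy--Schwarz inequality,
\[
\E_h|\check p-p|^2\ge\frac{\bar v^2}{n\bar v+m\pi^2/\epsilon^2}
\ge\frac{\bar v}n-\frac{m\pi^2}{\epsilon^2n^2}.
\]
Put $r'=r+m\pi^2/(\epsilon^2n)$. Averaging \eqref{eq:constraint} over $\eta$, we find
\begin{equation}\label{eq:two}
n\E_0|\check\theta|^2\le r',\qquad\text{and}\qquad
n\E_h|\check\theta-\theta|^2\le1+r'\quad\text{for all }h .
\end{equation}
In particular $r'\ge0$, which is the lower bound in (b).

\medskip\noindent\emph{Something must be lost on $\theta$.} Assume now that
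$\limsup D/\ln n<\kappa_*$. Let $\sigma^2=e^{6\epsilon}m/n$. Independently of $\eta$, draw $b$
from the normal law $\mathcal N(0,\sigma^2\mathrm{Id}_m)$ conditioned on
$\bigl||b|^2/(m\sigma^2)-1\bigr|\le\epsilon/2$. The conditioning event has probability at least
$1/2$ for large $n$. Set $h_k=\tanh b_k$. Since $|b|^2=O((\ln n)^2/n)$, for large $n$ we have
\[
|h_k|\le\epsilon,\qquad\ln\cosh b_k\ge e^{-\epsilon}b_k^2/2,\qquad
e^\epsilon\le n|\theta|^2\le e^{11\epsilon}.
\]
Let $\P_*$ be the resulting joint law, and $\P_0$ the one with $h=0$.

Suppose first that $1+r'\le e^{\epsilon/4}$. By \eqref{eq:two} and Markov's inequality,
$n|\check\theta-\theta|^2\le e^{\epsilon/2}$ with $\P_*$-probability at least
$1-e^{-\epsilon/4}$. So the event
$\mathcal A=\{\sqrt n\,|\check\theta|\ge e^{\epsilon/2}-e^{\epsilon/4}\}$ has at least this
probability. Let
\[
\mathcal B=\bigl\{\min_kn_k\ge e^{-3\epsilon}n/m,\quad|y|^2\le2e^{11\epsilon}n\bigr\}.
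\]
Then $\P_*(\mathcal B)\to1$. For the first condition, use Chebyshev's inequality and a union
bound. For the second, note that given $(\eta,h)$ the vector $y/n$ is an average of i.i.d.\
signed coordinate vectors with mean $\theta$. They satisfy \eqref{eq:block} with $M=2$ and
$d=m/4$. So $|y|^2/n$ has conditional mean at most $1+e^{11\epsilon}$, and its conditional
variance tends uniformly to $0$ by \eqref{eq:moments}.

The likelihood ratio of the sample under $\P_*$ with respect to $\P_0$ is the prior mean of
$\prod_ke^{b_ky_k}(\cosh b_k)^{-n_k}$. On $\mathcal B$ we have
$n_k\ln\cosh b_k\ge b_k^2/(2\sigma^2)$. Removing the conditioning costs a factor $2$, so on
$\mathcal B$ the ratio is at most
\[
2\prod_{k=1}^m\int_\R\frac{e^{xy_k-x^2/\sigma^2}}{\sqrt{2\pi}\,\sigma}\,dx
=2\cdot2^{-m/2}e^{\sigma^2|y|^2/4}\le2e^{m(e^{17\epsilon}-\ln2)/2}.
\]
This bounds $\P_0(\mathcal A\cap\mathcal B)$ from below. The first inequality of \eqref{eq:two}
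then gives
\[
r'\ge c_\epsilon\,e^{-m(e^{17\epsilon}-\ln2)/2}
\]
for large $n$, where $c_\epsilon>0$ depends only on $\epsilon$. Such a bound also holds
trivially if $1+r'>e^{\epsilon/4}$. For small $\epsilon$, the right side exceeds $n^{-1+c}$ for
some $c>0$, whereas $r'-r=O(\ln n/n)$. Hence $r\ge r'/2$ for large $n$. Letting
$\epsilon\to0$ proves the lower bound in (a). \qed

\subsection{Proof of Theorem~\ref{thm:nonhaar}}

Take $\lambda=1/2$ and $\beta=I(3/2)/2$, so that all constants depend only on $\varphi$. Write
$\Gn=\Gn_n(f)$, $s=2^J/n$ and $\chi=\chi_J$, and recall that $s/n\le C\Gn$. For $j\ge J$ we have
$q_j\le q_J$ and, by \eqref{eq:dj}, $q_j\le2^{(J-j)/2}$. Hence, for any fixed $c>0$,
\begin{equation}\label{eq:tail}
\sum_{j\ge J}v_je^{-c/q_j}\le Cs\,e^{-c/(2q_J)} .
\end{equation}
Put $\mathcal E=s\,e^{-c_2/q_J}$, where $c_2>0$ is a small enough constant. By
Proposition~\ref{prop:master}, \eqref{eq:dj} and \eqref{eq:tail}, there is $c_1>0$ with
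\begin{equation}\label{eq:start}
\E\|\widetilde f-f\|^2\le\Or_n(f,\Nmin)-c_1\Gn+C\mathcal E .
\end{equation}
We now estimate the last two terms of
\begin{equation}\label{eq:expand}
\E\|f^\sharp-f\|^2=\E\|\widetilde f-f\|^2-2\vartheta\,\E\langle\widetilde f-f,\Delta\rangle
+\vartheta^2\,\E\|\Delta\|^2 .
\end{equation}
For $\Nmin\le i\le\Nmax$,
\begin{equation}\label{eq:proj}
P_i(\widetilde f-f)=\widehat f_i-f_i-\zeta_i,\qquad\zeta_i:=\sum_{j_0\le j<i}(1-w_j)Y_j .
\end{equation}
By Proposition~\ref{prop:block}(i), $\E\|P_i(\widetilde f-f)\|^2\le C2^i/n$ and
$\E\|\zeta_J\|^2\le C\Gn$.

\medskip\noindent\emph{The event $\widehat J\ne J$.} If $\widehat J<J$, then
$\|Y_{J-1}\|^2\le9\widehat v_{J-1}$. If $\widehat J=j+1$ with $j\ge J$, then $j<\Nmax+L$ and
$\|Y_j\|^2>9\widehat v_j$. Parts (i) and (iv) of Proposition~\ref{prop:block}, together with
\eqref{eq:tail}, give
\begin{align*}
\mathcal R&:=s\,\P(\widehat J<J)^{1/2}+\sum_{j\ge J}v_j\,\P(\widehat J=j+1)^{1/2}\\
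&\le C\Bigl(\frac{s}{\rho_{J-1}}+\mathcal E+2^{\Nmin}e^{-c\sqrt n}\Bigr)\le C(\Gn+\mathcal E).
\end{align*}
On the event $\widehat J=i\le\Nmax$ we have $\Delta\in\V_i$. Moreover $\|\Delta\|^2\le C2^i/n$
there, by the definition of $\widehat J$ and because $\widehat v_j\le C2^j/n$. Apply the
Cauchy--Schwarz inequality on $\{\widehat J<J\}$, where $\Delta\in\V_J$, and on each event
$\{\widehat J=j+1\}$. This yields
\begin{equation}\label{eq:off}
\E\Bigl[\bigl(|\langle\widetilde f-f,\Delta\rangle|+\|\Delta\|^2\bigr)\one_{\{\widehat J\ne J\}}\Bigr]
+s\,\P(\widehat J\ne J)^{1/2}\le C\mathcal R\le C(\Gn+\mathcal E).
\end{equation}

\medskip\noindent\emph{The event $\widehat J=J$.} Here $\Delta=\Delta_J$. With
$\xi=\widehat f_J-f_J$, identity \eqref{eq:proj} gives
$\langle\widetilde f-f,\Delta\rangle=\langle\xi,\Delta_J\rangle-\langle\zeta_J,\Delta_J\rangle$.
Lemma~\ref{lem:control} applies at level $J$, by the definition of $J$. It shows that
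$\E\|\Delta_J\|^2\le C(s\chi^4+\Gn)$ and that
\[
\E\bigl[\langle\xi,\Delta_J\rangle\one_{\{\widehat J=J\}}\bigr]
\ge\tfrac12s\chi^4-C\Gn-Cs\,\P(\widehat J\ne J)^{1/2}.
\]
Furthermore
$\E|\langle\zeta_J,\Delta_J\rangle|\le C\sqrt{\Gn(s\chi^4+\Gn)}\le\frac14s\chi^4+C\Gn$. Combining
these bounds with \eqref{eq:off}, we get
\[
\E\langle\widetilde f-f,\Delta\rangle\ge\tfrac14s\chi^4-C(\Gn+\mathcal E),\qquad
\E\|\Delta\|^2\le C(s\chi^4+\Gn+\mathcal E).
\]
By \eqref{eq:start} and \eqref{eq:expand}, there is $\vartheta_0>0$, depending only on
$\varphi$, such that for $0<\vartheta\le\vartheta_0$,
\begin{equation}\label{eq:final}
\E\|f^\sharp-f\|^2\le\Or_n(f,\Nmin)-\frac{c_1}2\Gn-\frac\vartheta4s\chi^4+Cs\,e^{-c_2/q_J}.
\end{equation}

\medskip\noindent\emph{Absorbing the last term.} Fix any such $\vartheta$. If
$q_J\le(\ln n)^{-2}$, the last term of \eqref{eq:final} is at most
$Cne^{-c_2(\ln n)^2}\Gn$, which is below $c_1\Gn/4$ for large $n$.

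Suppose that $q_J>(\ln n)^{-2}$. Apply Lemma~\ref{lem:overlap} with $j=J$ and
$i=\lfloor\frac12\log_2n\rfloor$. By the definition of $J$, we have
$\|f_{J+i}-f_J\|^2\le C2^{J+i}/n$, and by \eqref{eq:H}, $\|f\|^2\le2^J$. Thus
\[
\chi\ge cq_J^2-C(n^{-1/4}+n^{-\alpha/2})\ge cq_J^2/2
\]
for large $n$. Now $q_J\le D_0^{-1/2}$, and $q^{-8}e^{-c_2/q}\to0$ as $q\to0$. So for large $D_0$
the last term of \eqref{eq:final} is at most $\vartheta s\chi^4/4$.

In both cases $\E\|f^\sharp-f\|^2\le\Or_n(f,\Nmin)-c_1\Gn/4$. The required bounds on $D_0$ and
$n$ depend only on $\varphi$ and $\vartheta$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Take $\vartheta\le\min\{\vartheta_0,1/(2C)\}$, where $C$ is the constant of
Lemma~\ref{lem:control}, and take the corresponding $D_0$ from the previous proof. Fix $f$. In
this proof the terms $O(\cdot)$, and the meaning of ``large $n$'', depend on $f$. Let $N_0$ be
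the least integer with $2^{N_0}\ge D_0\|f\|^2$, and let
\[
\Omega_n=\bigl\{\|\widehat f_{N_n}-f_{N_n}\|\le n^{-1/4}\bigr\}.
\]
Since $2^{N_n}/n\le n^{-3/4}$, inequality \eqref{eq:MZ} shows that $\P(\Omega_n^c)=O(n^{-5})$.
The estimators and the oracles considered below all have squared error $O(n^2)$ on every sample.
So $\Omega_n^c$ contributes $O(n^{-3})$ to each risk. On $\Omega_n$,
\[
\|f_{N_n}\|-2n^{-1/4}\le\|\widehat f_{N_n}\|-n^{-1/4}\le\|f\|,
\]
so $\widehat N_0=N_0$ for large $n$. Also, on $\Omega_n$ and for all $N\le N_n$, the norms
$\|\widehat f_{N_n}-\widehat f_N\|$ and $\|f_{N_n}-f_N\|$ differ by at most $n^{-1/4}$.

Suppose first that $f\notin\V_{N_0}$. On $\Omega_n$, for large $n$, we have $\widehat N_1>N_0$, so
$f^\star$ equals $f^\sharp$ with $\Nmin=N_0$. Each level $N<N_0$ has loss at least
$\|f-f_{N_0}\|^2>0$, and this exceeds $\|\widehat f_{N_n}-f\|^2$ on $\Omega_n$ for large $n$. Such
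levels therefore play no part in the infimum. By Theorem~\ref{thm:nonhaar} and
Lemma~\ref{lem:levels},
\[
\E\|f^\star-f\|^2\le\E\Bigl[\inf_{N\in\Z}\|\widehat f_N-f\|^2\Bigr]-c\,\frac{2^{N_0}}{n^2}+O(n^{-3}).
\]

Suppose now that $f\in\V_{N_0}$. Since $\bigcap_j\V_j=\{0\}$, there is a least $j\le N_0$ with
$f\in\V_j$. On $\Omega_n$, for large $n$, we have $\widehat N_1=j$ and
$f^\star=\widehat f_j-\vartheta\Delta_j$. By \eqref{eq:ise}, the loss of $\widehat f_N$ is
nondecreasing in $N\ge j$. For $N<j$ it is at least $\|f-f_{j-1}\|^2>0$. So on $\Omega_n$, for
large $n$, the infimum is attained at $N=j$. Lemma~\ref{lem:control} and the choice of
$\vartheta$ give
\[
\E\|f^\star-f\|^2\le\E\Bigl[\inf_{N\in\Z}\|\widehat f_N-f\|^2\Bigr]
-\frac\vartheta2\,\chi_j^4\,\frac{2^j}n+O(n^{-2}).
\]
Letting $i\to\infty$ in Lemma~\ref{lem:overlap} shows that $\chi_j\ge cq_j^2>0$. In both cases
\eqref{eq:intro} holds for large $n$. \qed

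\begin{thebibliography}{99}\small

\bibitem{bbm} A.~Barron, L.~Birg\'e and P.~Massart. Risk bounds for model selection via
penalization. \emph{Probab. Theory Related Fields} 113 (1999), 301--413.

\bibitem{bellec} P.~C. Bellec. Optimal exponential bounds for aggregation of density
estimators. \emph{Bernoulli} 23 (2017), 219--248.

\bibitem{berthetmason} P.~Berthet and D.~M. Mason. Revisiting two strong approximation results
of Dudley and Philipp. In \emph{High Dimensional Probability}, IMS Lecture Notes Monogr. Ser. 51
(2006), 155--172.

\bibitem{bickel} P.~J. Bickel. Minimax estimation of the mean of a normal distribution when the
parameter space is restricted. \emph{Ann. Statist.} 9 (1981), 1301--1309.

\bibitem{brownlow} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to
nonparametric functional estimation. \emph{Ann. Statist.} 24 (1996), 2524--2535.

\bibitem{cai} T.~T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality
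approach. \emph{Ann. Statist.} 27 (1999), 898--924.

\bibitem{ct} L.~Cavalier and A.~B. Tsybakov. Penalized blockwise Stein's method, monotone oracles
and sharp adaptive estimation. \emph{Math. Methods Statist.} 10 (2001), 247--282.

\bibitem{ckt} X.~Chen, J.~Klusowski and Y.~S. Tan. Error reduction from stacked regressions.
arXiv:2309.09880, 2023.

\bibitem{cl} C.~Chesneau and G.~Lecu\'e. Adapting to unknown smoothness by aggregation of
thresholded wavelet estimators. arXiv:math/0612546, 2006.

\bibitem{cuiyang} G.~Cui and Y.~Yang. Model selection and averaging: signal strength, ordering,
and oracle risks. arXiv:2611.29189, 2026.

\bibitem{daubechies} I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, Philadelphia, 1992.

\bibitem{dj} D.~L. Donoho and I.~M. Johnstone. Adapting to unknown smoothness via wavelet
shrinkage. \emph{J. Amer. Statist. Assoc.} 90 (1995), 1200--1224.

\bibitem{efromovich} S.~Efromovich. Adaptive estimation of and oracle inequalities for
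probability densities and characteristic functions. \emph{Ann. Statist.} 36 (2008), 1127--1155.

\bibitem{fgrs} M.~Fathi, L.~Goldstein, G.~Reinert and A.~Saumard. Relaxing the Gaussian
assumption in shrinkage and SURE in high dimension. arXiv:2004.01378, 2020.

\bibitem{gilllevit} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a
Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995), 59--79.

\bibitem{gl} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation:
oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39 (2011), 1608--1632.

\bibitem{haberman} S.~J. Haberman. Adjustment by minimum discriminant information.
\emph{Ann. Statist.} 12 (1984), 971--988.

\bibitem{hnn} V.~H. Hoang, T.~D. Nguyen and T.~M.~N. Nguyen. Adaptive density estimation using
projection kernels and Penalized Comparison to Overfitting. arXiv:2509.07800, 2025.

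\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{js} W.~James and C.~Stein. Estimation with quadratic loss. In \emph{Proc. Fourth
Berkeley Symp. Math. Statist. Probab.}, vol.~1 (1961), 361--379.

\bibitem{kleinrio} T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical
processes. \emph{Ann. Probab.} 33 (2005), 1060--1077.

\bibitem{lmr} C.~Lacour, P.~Massart and V.~Rivoirard. Estimator selection: a new method with
applications to kernel density estimation. \emph{Sankhy\=a A} 79 (2017), 298--335.

\bibitem{lm} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model
selection. \emph{Ann. Statist.} 28 (2000), 1302--1338.

\bibitem{lerasle} M.~Lerasle. Optimal model selection in density estimation. \emph{Ann. Inst.
Henri Poincar\'e Probab. Stat.} 48 (2012), 884--908.

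\bibitem{muandet} K.~Muandet, B.~Sriperumbudur, K.~Fukumizu, A.~Gretton and B.~Sch\"olkopf.
Kernel mean shrinkage estimators. arXiv:1405.5505, 2014.

\bibitem{rigollet} P.~Rigollet. Adaptive density estimation using the blockwise Stein method.
\emph{Bernoulli} 12 (2006), 351--370.

\bibitem{rt} P.~Rigollet and A.~B. Tsybakov. Linear and convex aggregation of density estimators.
\emph{Math. Methods Statist.} 16 (2007), 260--280.

\bibitem{stone} C.~J. Stone. An asymptotically optimal window selection rule for kernel density
estimates. \emph{Ann. Statist.} 12 (1984), 1285--1297.

\bibitem{villemoes} L.~F. Villemoes. Energy moments in time and frequency for two-scale
difference equation solutions and wavelets. \emph{SIAM J. Math. Anal.} 23 (1992), 1519--1543.

\bibitem{zaitsev} A.~Yu. Zaitsev. Estimates of the L\'evy--Prokhorov distance in the multivariate
central limit theorem for random variables with finite exponential moments. \emph{Theory Probab.
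Appl.} 31 (1987), 203--220.

\end{thebibliography}

\end{document}
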